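\documentclass[11pt,oneside]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\prr}{\mathbf{P}}
\newcommand{\exx}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\qnt}{\mathrm{Q}}
\newcommand{\algo}{\mathcal{A}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\EEhat}{\widehat{\mathcal{E}}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\losses}{\boldsymbol{L}}
\newcommand{\TR}{\mathrm{TR}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\begin{document}

\title{\textbf{A tiling proof of the guarantees for\\conformal performance prediction}}
\author{Claude}
\date{Autonomous unpublished manuscript}
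\maketitle

\begin{abstract}
We give a short, self-contained proof of Holland's theorem that a two-sided conformal interval built from $k$ observed losses covers a new loss with probability at least $1-\alpha$, and at most $1-\alpha+2/(k+1)$ when there are no ties. The jumps of an empirical distribution function tile the unit interval, and the coverage probability equals the expected total length of the tiles that meet $[\alpha/2,1-\alpha/2]$. Both bounds can be read off from this identity, without ranks, rounding or tie-breaking. The same identity handles the other procedures in Holland's paper, two of which need a corrected hypothesis for their upper bounds.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Conformal prediction \cite{vovk2005,lei2018} turns exchangeable data into prediction sets with finite-sample coverage. Usually the target is a label. Holland \cite{holland2020} proposed targeting the loss of a learning procedure instead, so as to answer the question
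\begin{center}
\textit{``Between which two values will the next loss fall?''}
\end{center}
His method, \emph{conformal performance prediction} (CPP), reports the interval between two adjusted empirical quantiles of $k$ observed losses. Its main guarantee is
\begin{align}\label{eqn:main}
1-\alpha \;\leq\; \prr\{\text{the next loss falls in the interval}\} \;\leq\; 1-\alpha+\frac{2}{k+1}.
\end{align}
The lower bound (\emph{validity}) allows ties among the losses, which matters because the zero-one loss takes only two values. The upper bound (\emph{calibration}) assumes that ties have probability zero. The guarantee is stated for a trained candidate in \cite[Theorem~5]{holland2020}, and for an algorithm run on a fresh sample in \cite[Theorem~8]{holland2020}.

\paragraph{Shifting the focus from ranks to lengths}

Prediction between two sample quantiles goes back to Wilks \cite{wilks1941}, and for discontinuous distributions to Scheff\'e and Tukey \cite{scheffe1945}. The usual arguments count ranks, so they must round quantile levels to integers and say what a rank means when there are ties. We measure a length instead. Pool the $k$ observed losses with the new one, and give each distinct value a piece of $(0,1]$, called its \emph{tile}, whose length is the frequency of that value. The proof then has three steps.
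\begin{enumerate}
\item The new loss is covered exactly when its tile meets the window $[\alpha/2,1-\alpha/2]$.
\item By exchangeability, this has probability equal to the expected total length of the tiles that meet the window.
\item Those tiles cover the window, and overhang it by at most one tile at each end.
\end{enumerate}
The window has length $1-\alpha$, and without ties each tile has length $1/(k+1)$. This gives (\ref{eqn:main}).

\paragraph{Paper outline}

Section \ref{sec:bg} reviews the existing proofs and carries out the three steps in full. Section \ref{sec:cpp} states the resulting CPP theorems; the exchangeability checks that complete their proofs are in appendix \ref{sec:proofs}. Section \ref{sec:examples} gives examples. None of our proofs relies on a cited result.

\section{Background and a tiling lemma}\label{sec:bg}

\paragraph{General notation}

Let $[k]=\{1,\ldots,k\}$, where $k\geq1$, and put $N=k+1$ throughout. We write $\#$ for cardinality and $|\cdot|$ for the total length of a finite union of intervals.

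\paragraph{Quantile background}

As in \cite{holland2020}, the empirical quantile of $\U_k=(U_1,\ldots,U_k)$ at level $\beta$ is
\begin{align*}
\qnt_\beta[\U_k]=\inf\{u\in\RR: c(u)\geq k\beta\},
\qquad\text{where } c(u)=\#\{i\in[k]:U_i\leq u\}.
\end{align*}
This makes sense for every real $\beta$, giving $-\infty$ if $\beta\leq0$ and $+\infty$ if $\beta>1$. For all real $\beta$ and $u$,
\begin{align}
\label{eqn:q1}
\qnt_\beta[\U_k]\leq u &\iff \#\{i\in[k]:U_i\leq u\}\geq k\beta,\\
\label{eqn:q2}
u\leq \qnt_\beta[\U_k] &\iff \#\{i\in[k]:U_i< u\}< k\beta.
\end{align}
The first line holds because $c$ is non-decreasing and right-continuous. The second holds because each side says that $c(v)<k\beta$ for all $v<u$.

\paragraph{Conformal prediction background}

We know of three established routes to bounds such as (\ref{eqn:main}). The first proves bounds for quantiles of the pooled sample, then transfers each endpoint to the observed sample by a replacement argument. This is the route of \cite{holland2020}. For one-sided versions see \cite{romano2019} and \cite[Section~3.3]{abb2024}, and for a recent two-sided version beyond exchangeability see \cite[Theorem~4]{paul2026}. The second route shows that a conformal $p$-value is valid \cite{vovk2005,tbr2026}. Applied to each tail this gives validity, while calibration needs a further argument. The third and shortest route uses the uniformity of the rank of the new point, with ties either excluded \cite[Appendix~D]{ab2021} or broken at random \cite{kuchibhotla2020}.

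Our ingredients are also known. Up to an endpoint, a tile is the range of the distributional transform \cite{ruschendorf2009} at a given value. In conformal prediction it is the interval over which smoothed $p$-values and predictive distributions are randomized \cite{vovk2005,vovk2019}. Describing a prediction set by a window of levels under the probability integral transform is likewise familiar; see \cite{ndiaye2025}. The averaging in our second step is standard. Our contribution is the arrangement: using the whole tile, with no randomization, describes Holland's interval exactly and reduces the theorem to a covering statement.

\paragraph{The tiling argument}

Let $U_1,\ldots,U_N$ be exchangeable real random variables, and fix $0\leq s\leq t\leq1$. We predict $U_N$ from $\U_k$ by the interval
\begin{align}\label{eqn:interval}
C(s,t)=\left\{u\in\RR:\ \qnt_{(Ns-1)/k}[\U_k]\leq u\leq \qnt_{Nt/k}[\U_k]\right\}.
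\end{align}
For each value $u$ occurring among $U_1,\ldots,U_N$, define its \emph{tile} to be $J(u)=(a(u),b(u)]$, where
\begin{align*}
a(u)=\frac{\#\{i\in[N]:U_i<u\}}{N},\qquad b(u)=\frac{\#\{i\in[N]:U_i\leq u\}}{N}.
\end{align*}
The tiles of successive values lie end to end and partition $(0,1]$. A value occurring $r$ times has a tile of length $r/N$. Let $\Delta$ be the largest tile length, and let $T$ be the union of the tiles that meet $[s,t]$.

\medskip\noindent\emph{Step 1 (translate).}
The index $i=N$ is counted in $b(U_N)$ and not in $a(U_N)$. So (\ref{eqn:q1}) and (\ref{eqn:q2}) give
\begin{align*}
U_N\in C(s,t) \iff b(U_N)\geq s \text{ and } a(U_N)<t \iff J(U_N)\text{ meets }[s,t].
\end{align*}

\noindent\emph{Step 2 (average).}
Swapping $U_i$ with $U_N$ changes neither the tiling nor the joint law, so the $N$ events $\{J(U_i)\text{ meets }[s,t]\}$ are equally likely. Averaging over $i$ and grouping equal values, we get
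\begin{align}\label{eqn:identity}
\prr\{U_N\in C(s,t)\}=\exx\,\frac{\#\{i\in[N]:J(U_i)\text{ meets }[s,t]\}}{N}=\exx\,|T|.
\end{align}

\noindent\emph{Step 3 (cover).}
The tiles partition $(0,1]$ and none is longer than $\Delta$. Hence
\begin{align*}
(s,t]\ \subseteq\ T\ \subseteq\ [s-\Delta,\,t+\Delta]\cap(0,1].
\end{align*}
Taking lengths and using (\ref{eqn:identity}) proves the following lemma.

\begin{lem}[Tiling lemma]\label{lem:tiling}
For exchangeable real random variables $U_1,\ldots,U_N$ and $0\leq s\leq t\leq1$,
\begin{align*}
t-s\ \leq\ \prr\{U_N\in C(s,t)\}\ \leq\ t-s+2\,\exx\Delta.
\end{align*}
If $s=0$, the factor $2$ can be replaced by $1$. If the variables are almost surely distinct, then $\exx\Delta=1/N$.
\end{lem}

\begin{rmk}[Tiles versus ranks]
To obtain (\ref{eqn:main}) in full by the rank route, one has to
\begin{enumerate}
\item[(i)] break ties in a way that preserves exchangeability;
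\item[(ii)] show by symmetry that the resulting rank $R$ of $U_N$ is uniform;
\item[(iii)] identify the endpoints as order statistics with indices $r=\lceil N\alpha/2\rceil-1$ and $r'=\lceil N(1-\alpha/2)\rceil$, allowing for the out-of-range values $r=0$ and $r'=N$;
\item[(iv)] show that $r<R\leq r'$ implies coverage, and that the converse holds without ties;
\item[(v)] bound the rounding error in $r'-r$ from both sides.
\end{enumerate}
Step 2 corresponds to (ii). Item (i) disappears, since equal values share a tile. Items (iii) and (iv) become the one equivalence in Step 1, which holds for every sample and every level. Item (v) becomes the inclusion in Step 3. The rank proof is already short, so the saving is modest in absolute terms, and for distinct values the tiles simply encode the ranks. The gain is that one argument without cases treats both tails, both bounds and all patterns of ties. Distinctness is used only to evaluate $\Delta$ at the end.\hfill$\blacksquare$
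\end{rmk}

\section{Guarantees for conformal performance prediction}\label{sec:cpp}

We use the setting of \cite{holland2020}, which consists of:
\begin{itemize}
\item a level $0<\alpha<1$;
\item observed data $Z_1,\ldots,Z_n$ and a future point $Z$;
\item an algorithm $\algo$ that maps a list of data points to a candidate $h$;
\item a real-valued loss $L(h;z)$.
\end{itemize}
All maps are measurable. Index sets are fixed in advance; if they are drawn independently of the data, we condition on them. Subsamples are passed to $\algo$ in index order, and any shuffling is regarded as part of $\algo$. A randomized procedure receives a fresh, independent copy of its random seed on each run.

Given a list $\losses$ of $k$ losses, Holland's interval is
\begin{align}\label{eqn:cpp}
\EEhat_\alpha[\losses]=\left\{u\in\RR:\qnt_{\alpha_\lo}[\losses]\leq u\leq\qnt_{\alpha_\hi}[\losses]\right\},
\end{align}
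with levels
\begin{align*}
\alpha_\lo=\frac{\alpha}{2}-\frac{1-\alpha/2}{k}=\frac{N\alpha/2-1}{k},
\qquad
\alpha_\hi=\left(1+\frac1k\right)\left(1-\frac{\alpha}{2}\right)=\frac{N(1-\alpha/2)}{k}.
\end{align*}
Comparing with (\ref{eqn:interval}), we see that
\begin{align}\label{eqn:match}
\EEhat_\alpha[\U_k]=C(\alpha/2,\,1-\alpha/2).
\end{align}

\subsection{CPP for candidates}

Partition $[n]$ into $\II_\TR$ and $\II_\CP$, with $\#\II_\CP=k$. Let $\algo_\TR$ be the output of $\algo$ on the points indexed by $\II_\TR$, and let $\losses_\CP$ list the losses $L(\algo_\TR;Z_i)$ for $i\in\II_\CP$.

\begin{thm}[Candidate CPP; {\cite[Theorem~5]{holland2020}}]\label{thm:candidate}
If $(Z_1,\ldots,Z_n,Z)$ is exchangeable, then
\begin{align*}
\prr\left\{L(\algo_\TR;Z)\in\EEhat_\alpha[\losses_\CP]\right\}\geq1-\alpha.
\end{align*}
If in addition $L(\algo_\TR;Z)$ and the entries of $\losses_\CP$ are almost surely distinct, this probability is at most $1-\alpha+2/(k+1)$.
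\end{thm}

\begin{rmk}[Tied losses]
Without distinctness, the proof still gives the upper bound $1-\alpha+2\,\exx\Delta$, where $\Delta$ is the frequency of the most common value among the $k+1$ losses. Related corrections for ties in the one-sided case appear in \cite[Theorem~3.11]{abb2024} and \cite[Appendix~B.1]{tran2026}.\hfill$\blacksquare$
\end{rmk}

\subsection{CPP for algorithms}

Here the target is $L(\algo(\Z);Z)$, where $\Z$ is a future training sample of size $m$. From the observed data, form $k$ blocks with disjoint index sets. Block $j$ consists of a training list $\Z^{(j)}$ of size $m$ and one further point $Z^{(j)}$, and it produces the loss
\begin{align*}
L_j=L(\algo(\Z^{(j)});Z^{(j)}),\qquad j\in[k].
\end{align*}

\subsubsection{$Z$-free sets}

The first construction applies (\ref{eqn:cpp}) directly to these losses.

\begin{thm}[Algorithm CPP, $Z$-free; {\cite[Theorem~8]{holland2020}}]\label{thm:zfree}
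If the list formed by $Z_1,\ldots,Z_n$, the $m$ entries of $\Z$, and $Z$ is exchangeable, then
\begin{align*}
\prr\left\{L(\algo(\Z);Z)\in\EEhat_\alpha[L_1,\ldots,L_k]\right\}\geq1-\alpha.
\end{align*}
If in addition $L_1,\ldots,L_k$ and $L(\algo(\Z);Z)$ are almost surely distinct, this probability is at most $1-\alpha+2/(k+1)$.
\end{thm}

\begin{rmk}[Symmetry of the algorithm]
The original statement also asks that $\algo$ be symmetric in its inputs. We do not need this, because whole blocks can be exchanged without disturbing the order inside them.\hfill$\blacksquare$
\end{rmk}

\subsubsection{$Z$-modulated sets}

The remaining constructions use observed data outside the $k$ blocks to fit two real-valued functions $\widehat q_\lo$ and $\widehat q_\hi$; the fitting method plays no role here. Following \cite{romano2019}, define the score
\begin{align*}
S(z,u)=\max\{\widehat q_\lo(z)-u,\ u-\widehat q_\hi(z)\}.
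\end{align*}
With $S_j=S(Z^{(j)},L_j)$, the prediction set at a point $z$ is
\begin{align*}
\EEhat_\alpha(z)=\left\{u\in\RR: S(z,u)\leq\qnt_{N(1-\alpha)/k}[S_1,\ldots,S_k]\right\}.
\end{align*}
This is Holland's variable-width set. His fixed-width set is the case $\widehat q_\lo=\widehat q_\hi$.

\begin{thm}[Algorithm CPP, $Z$-modulated; cf.\ {\cite[Theorems~10 and~12]{holland2020}}]\label{thm:zmod}
Under the exchangeability hypothesis of Theorem \ref{thm:zfree},
\begin{align*}
\prr\left\{L(\algo(\Z);Z)\in\EEhat_\alpha(Z)\right\}\geq1-\alpha.
\end{align*}
If in addition the scores $S_1,\ldots,S_k$ and $S(Z,L(\algo(\Z);Z))$ are almost surely distinct, this probability is at most $1-\alpha+1/(k+1)$.
\end{thm}

\begin{rmk}[Distinct scores versus distinct losses]
In \cite{holland2020}, this last upper bound is asserted when the \emph{losses} are distinct. That version is false, as section \ref{sec:counter} shows. The validity claims and the main guarantee (\ref{eqn:main}) are unaffected.\hfill$\blacksquare$
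\end{rmk}

\section{Examples}\label{sec:examples}

\subsection{A sample with ties}

Let $U_1,\ldots,U_{10}$ be a uniformly random ordering of $0,1,1,1,2,3,4,5,6,7$, and take $\alpha=1/2$. The tiles are as follows.
\begin{center}
\begin{tabular}{c|cccccccc}
value & $0$ & $\mathbf{1}$ & $\mathbf{2}$ & $\mathbf{3}$ & $\mathbf{4}$ & $\mathbf{5}$ & $6$ & $7$\\
\hline
tile & $(0,.1]$ & $(.1,.4]$ & $(.4,.5]$ & $(.5,.6]$ & $(.6,.7]$ & $(.7,.8]$ & $(.8,.9]$ & $(.9,1]$
\end{tabular}
\end{center}
The window $[.25,.75]$ meets the tiles of the values in bold. Thus $T=(.1,.8]$, and by (\ref{eqn:identity}) the coverage probability is exactly $0.7$.

\subsection{Sharpness of the constant}

Suppose there are no ties, and let $(j-1)/N<\alpha/2<j/N$ for an integer $1\leq j\leq N/2$. The window misses exactly $j-1$ tiles at each end, so the coverage probability is $1-2(j-1)/N$. As $\alpha$ runs through this range, the excess over $1-\alpha$ runs through all of $(0,2/N)$. Both bounds in (\ref{eqn:main}) are therefore sharp.

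\subsection{Distinct losses with tied scores}\label{sec:counter}

Let the data be independent and uniform on $[0,1]$, let $\algo$ be constant, and let $L(h;z)=z$. The losses are almost surely distinct. The procedures of \cite{holland2020} fit their auxiliary functions to (point, loss) pairs, which here all lie on the diagonal. Given at least two pairs, linear least squares and linear quantile regression both return the identity function almost surely. Every score is then zero. With $k=99$ and $\alpha=0.1$, both the fixed-width and the variable-width set equal $\{Z\}$. The coverage probability is $1$, which exceeds $1-\alpha+1/(k+1)=0.91$.

\section{Future directions}

Only Step 2 of the argument involves probability. It needs just that the law of $(U_1,\ldots,U_N)$ be invariant under a transitive group of permutations, a weakening of exchangeability already used in conformal prediction (see, e.g., \cite{lunde2026}). Holland asks for versions of algorithm CPP that consume less data. It would be interesting to know whether useful designs with overlapping training blocks can retain such a symmetry. We leave this question open.

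\appendix

\section{Remaining proofs}\label{sec:proofs}

In each proof we write $U_j=g(D,B_j)$ for one function $g$, where the law of $(D,B_1,\ldots,B_N)$ is unchanged by permuting $B_1,\ldots,B_N$. Such a permutation permutes the $U_j$ in the same way, so the $U_j$ are exchangeable and Lemma \ref{lem:tiling} applies.

\begin{proof}[Proof of Theorem \ref{thm:candidate}]
Let $D$ consist of the training points and the seed of $\algo$, if any. Let $B_1,\ldots,B_k$ be the points indexed by $\II_\CP$, and let $B_N=Z$. Permuting the $B_j$ is a permutation of the data that fixes the training points, so it preserves the joint law. Put $U_j=L(\algo_\TR;B_j)$. By (\ref{eqn:match}), Lemma \ref{lem:tiling} with $s=\alpha/2$ and $t=1-\alpha/2$ gives both bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zfree}]
Take $D$ to be constant. Let $B_j=(\Z^{(j)},Z^{(j)})$ for $j\in[k]$ and $B_N=(\Z,Z)$, and attach to each block the seed of its run of $\algo$. The blocks are disjoint and of equal size, so permuting them permutes the data and the i.i.d.\ seeds, which preserves the joint law. Let $U_j$ be the loss produced by $B_j$. Again (\ref{eqn:match}) and Lemma \ref{lem:tiling} give both bounds.
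\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zmod}]
Keep the same blocks, and let $D$ consist of the data and seeds used to fit $\widehat q_\lo$ and $\widehat q_\hi$. These lie outside the blocks, so permuting the blocks still preserves the joint law. Put $U_j=S_j$ for $j\in[k]$ and $U_N=S(Z,L(\algo(\Z);Z))$. Since $\qnt_{-1/k}[\U_k]=-\infty$, the coverage event is $\{U_N\in C(0,1-\alpha)\}$. The case $s=0$ of Lemma \ref{lem:tiling} gives both bounds.
\end{proof}

\end{document}
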